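# Fractional Power Activations and the Disc Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized training of a univariate, single-hidden layer network whose activation is an integer power of the ReLU minimizes the total variation of a derivative. We ask what is minimized when the power is not an integer. In that case a neuron and its mirror image need not be Green's functions of a common operator. We show that, unless the activation is even or odd, the native space of the network is the dual of the disc algebra, and its seminorm is not equivalent to $\|\mathrm Lf\|_{\mathcal M}$ for any linear operator $\mathrm L$. For every set of inputs, we determine up to constants the worst-case factor by which the optimal fractional spline costs more than the optimal network. On $N$ points this factor can be of order $N$. Our main result is that no other translation-invariant, dilation-covariant total variation seminorm does better.

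**Index Terms:** neural networks, fractional splines, regularization, disc algebra, Hardy spaces.

## I. Introduction

Spline theory describes the functions learned by shallow networks by matching the activation with an operator $\mathrm L$. A penalty on the weights then becomes the total variation $\|\mathrm Lf\|_{\mathcal M}$ of a measure. Parhi and Nowak [1] develop this correspondence for the power activations
$$\rho(x)=\alpha x_-^{s}+\beta x_+^{s},\qquad x_\pm=\max\{\pm x,0\},$$
of order $\gamma=s+1>1$. (We read their $x^s$ as $|x|^s$ for $x<0$, and assume that $\rho$ is not a polynomial.) The networks and their regularizer are
$$f(x)=\sum_{k=1}^K v_k\,\rho(w_kx-b_k)+P(x),\qquad \sum_{k=1}^K|v_k||w_k|^s. \tag{1}$$
Here $w_k\ne0$, and $P$ belongs to the space $\mathcal P$ of polynomials of degree less than $r=\lceil\gamma\rceil$. Minimizing this path-norm is equivalent to a form of weight decay [1, Prop. 18].

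A negative input weight reflects a neuron. For integer orders this is harmless, since $x_-^s=\pm x_+^s$ modulo $\mathcal P$. For other orders, the fractional derivative $\mathrm D^\gamma$ maps $x_+^s$ to a multiple of the Dirac impulse, but does not map $x_-^s$ to a measure. The conclusion in [1, Ex. 11, Rem. 13], that training produces optimal fractional splines, holds for $\rho=x_+^s$ with positive input weights. It does not hold for the model (1). This leads to our question:

*Which Banach space does a network of fractional order regularize in, and how well can any total variation seminorm describe it?*

### A. Contributions

Call $\rho$ *chiral* if $s\notin\mathbb Z$ and $|\alpha|\neq|\beta|$. Every non-integer power of the ReLU is chiral. For chiral activations we prove the following.

1. The native space is the dual of the disc algebra, with an explicit norm (Theorem 3).
2. On a set of inputs $X$, the worst ratio of the optimal spline cost to the optimal network cost is comparable to a one-sided count of the dyadic scales in $X$ (Theorem 5).
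3. No nonzero covariant total variation seminorm is finite on both a neuron and its mirror image (Theorem 9). Consequently, the network seminorm is equivalent to some $\|\mathrm Lf\|_{\mathcal M}$ exactly when $\rho$ is not chiral (Corollary 10).
4. The best covariant total variation seminorm has distortion of exact order $N$ on data sets of size $N$ (Theorem 12). For activations that are not chiral, the best distortion is $1$.

### B. Related work

Total variation formulas are known for the ReLU and its integer powers, in one variable [1], [2], [7] and in several [5], [6]. The underlying spline theory is developed in [3], [4]. Unser [8] treats a broad class of activations, including fractional ones, that are symmetric or antisymmetric. Dus [9] constructs a linear isometry into measures under a parity condition. General activations are covered by the frameworks of [10], [11], which describe the norm as an infimum over representations. Our results show that, without parity, this infimum can be impossible to replace by a linear operator, even up to constants.

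Embeddings for Barron spaces of fractional order appear in [12], [13]. The authors of [13] also use the holomorphic function $z^s$, to extend a neuron harmonically. To our knowledge, the Banach space itself has not been identified before.

It is classical that the dual of the disc algebra does not embed in an $L^1$ space; see Pełczyński [14]. Together with Theorem 3, this fact gives another proof of Corollary 10. We also borrow the idea of testing a norm with a vector-valued Hardy inequality [15]. The bound on finite data needs two further ingredients: a version of that inequality for localized wave packets, and an averaging argument that passes from interpolants of a neuron to the neuron itself.

## II. Preliminaries

We write $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\rho$. Let $\mathcal T$ be the space of finitely supported real measures that annihilate $\mathcal P$. With $\ell_0,\dots,\ell_{r-1}$ the Lagrange polynomials for the nodes $1,e,\dots,e^{r-1}$, put
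$$\lambda_x=\delta_x-\sum_{l=0}^{r-1}\ell_l(x)\,\delta_{e^l}\in\mathcal T.$$

A *profile* is a non-polynomial function $g$ with $g(wx)=w^sg(x)$ for $w>0$. On each open half-line, $\hat g$ is a multiple of $|\xi|^{-\gamma}$. If $g$ is real, the two multiples are conjugate and nonzero.

**Lemma 1.** *Let $g$ be a real or complex profile with $|g(\pm1)|\le C$. If $\lambda\in\mathcal T$ is supported in $[-d,d]$, then*
$$|(g*\lambda)(z)|\le C\|\lambda\|_{\mathcal M}\,d^s(1+|z|/d)^{s-r}. \tag{2}$$
*If $\varphi$ is real and $\hat\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$, then $g*\varphi$ lies in the uniform closure of $g*\mathcal T$.*

*Proof.* For $|z|\le2d$, (2) is immediate. For $|z|>2d$, subtract from $x\mapsto g(z-x)$ its Taylor polynomial of degree $r-1$ at $0$.

By (2), the map $x\mapsto g*\lambda_x$ is continuous into $C_0(\mathbb R)$, and
$$\|g*\lambda_x\|_\infty\le C(1+|x|)^{2r}. \tag{3}$$
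All moments of $\varphi$ vanish, so $g*\varphi$ equals the Bochner integral $\int\varphi(x)\,(g*\lambda_x)\,dx$. ∎

For a finite set $G$ of real profiles and $f\in C(\mathbb R)$, define
$$R^G(f)=\sup\big\{|\langle\lambda,f\rangle|:\ \lambda\in\mathcal T,\ |\langle\lambda,g(\cdot-b)\rangle|\le1\text{ for all }g\in G,\ b\in\mathbb R\big\}. \tag{4}$$
For any seminorm $\Phi:C(\mathbb R)\to[0,\infty]$, any finite $X\subset\mathbb R$ and any $y\in\mathbb R^X$, let
$$\Phi_X(y)=\inf\{\Phi(f):f|_X=y\}.$$
The next proposition is a form of the standard representer theorem (cf. [3]).

**Proposition 2.** *Let $|X|=N>r$. Then $R^G_X(y)$ is the minimum of $\sum|v_k|$ over all interpolants $\sum_{k\le K}v_kg_k(\cdot-b_k)+P$ with $g_k\in G$ and $P\in\mathcal P$. The minimum is attained with $K\le N-r$.*

*If $G=\{g\}$, there is a linear map $\mathrm L:\{R^G<\infty\}\to\mathcal M(\mathbb R)$ with $R^G(f)=\|\mathrm Lf\|_{\mathcal M}$ and $\mathrm L\,g(\cdot-b)=\delta_b$.*

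*Proof.* Consider the images of the functions $\pm g(\cdot-b)$ in $\mathbb R^X/\mathcal P$, together with $0$. This set is compact by (2). It spans the quotient, because $b\mapsto\langle\lambda,g(\cdot-b)\rangle$ fails to be smooth at each atom of $\lambda$.

The stated minimum is the gauge of the convex hull of this set. Carathéodory's theorem, applied in a supporting hyperplane, gives $K\le N-r$. By duality, the gauge is the supremum in (4) restricted to measures on $X$. It is therefore at most $R^G(f)$ for every interpolant $f$. Conversely, $R^G\le\sum|v_k|$ on finite sums.

Now let $G=\{g\}$. By Lemma 1, the closure of the space of functions $b\mapsto\langle\lambda,g(\cdot-b)\rangle$ contains every real function with Fourier transform in $C_c^\infty(\mathbb R\setminus\{0\})$. Hence it is all of $C_0(\mathbb R)$. If $R^G(f)<\infty$, then $\lambda\mapsto\langle\lambda,f\rangle$ defines a unique functional of norm $R^G(f)$ on $C_0(\mathbb R)$. We call it $\mathrm Lf$. ∎

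We need two cases:
$$R=R^{\{\rho,\ \rho(-\cdot)\}},\qquad S=R^{\{x_+^s\}}.$$
By homogeneity we may take $w_k=\pm1$ in (1). Thus $R_X(y)$ is the least path-norm of an interpolating network, and optimal networks of width $K\ge N-r$ minimize $R$ among all interpolants. The seminorm $S$ is $\|\mathrm D^\gamma f\|_{\mathcal M}/\Gamma(\gamma)$, and $S_X(y)$ is the least cost of an interpolating fractional spline $\sum v_k(\cdot-b_k)_+^s+P$.

If $\rho$ is not chiral, then $\rho(-\cdot)=\pm\rho$ modulo $\mathcal P$, so $R=R^{\{\rho\}}$ is a total variation. **From now on $\rho$ is chiral**, except in Corollary 10.

## III. The Native Space and Fractional Splines

On the closed upper half-plane let $\Lambda(z)=(-iz)^s$, with the principal branch. For real $x$ we have $\Lambda(x)=|x|^se^{-i\pi s\,\mathrm{sgn}(x)/2}$. Therefore
$$\rho(\pm x)=A\,\mathrm{Re}\,\Lambda(x)\pm B\,\mathrm{Im}\,\Lambda(x),\qquad A=\frac{\alpha+\beta}{2\cos(\pi s/2)},\quad B=\frac{\alpha-\beta}{2\sin(\pi s/2)}. \tag{5}$$
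Chirality says that $A$ and $B$ are defined and nonzero. In particular, every real profile is a combination of a neuron and its mirror image. Away from the origin [16],
$$\hat\Lambda(\xi)=c_s\,\xi^{-\gamma}\,\mathbf 1_{\xi>0},\qquad c_s=2\pi/\Gamma(-s)\in\mathbb R\setminus\{0\}. \tag{6}$$

Let $\mathcal A$ be the space of continuous functions on the closed upper half-plane that are holomorphic inside and vanish at infinity. The Cayley transform identifies $\mathcal A$ with a closed hyperplane of the disc algebra. It is therefore isomorphic to the hyperplane $\{F(0)=0\}$, and so to the disc algebra itself. We regard $\mathcal A$ as a real Banach space with the equivalent norm
$$\|F\|_\rho=\sup_{b\in\mathbb R}\big(|A\,\mathrm{Re}\,F(b)|+|B\,\mathrm{Im}\,F(b)|\big).$$

**Theorem 3.** *The space $\{R<\infty\}/\mathcal P$, normed by $R$, is isometrically isomorphic to the dual of $(\mathcal A,\|\cdot\|_\rho)$. Moreover, if $f=\sum_kv_k\,\rho(\sigma_k(\cdot-t_k))+P$ with distinct pairs $(\sigma_k,t_k)\in\{\pm1\}\times\mathbb R$, then $R(f)=\sum_k|v_k|$.*

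*Proof.* For $\lambda\in\mathcal T$ put $F_\lambda=\Lambda*\lambda$. The proof of (2) applies for complex $z$, so $F_\lambda\in\mathcal A$. By (5),
$$\langle\lambda,\rho(\sigma(\cdot-b))\rangle=A\,\mathrm{Re}\,F_\lambda(b)-\sigma B\,\mathrm{Im}\,F_\lambda(b). \tag{7}$$
The constraint in (4) is thus $\|F_\lambda\|_\rho\le1$.

For real $\varphi$, the restriction of $\hat\varphi$ to $(0,\infty)$ can be prescribed freely. By Lemma 1 and (6), the closure of $\{F_\lambda\}$ contains every $F$ with $\hat F\in C_c^\infty(0,\infty)$, and hence every $F$ with $\hat F\in L^1(0,\infty)$. These include the complex span of $(z+i)^{-k}$, $k\ge1$, which is dense in $\mathcal A$.

So each $f$ with $R(f)<\infty$ defines a functional $F_\lambda\mapsto\langle\lambda,f\rangle$ of norm $R(f)$ on $\mathcal A$. It vanishes exactly when $f\in\mathcal P$. Every bounded functional $\ell$ arises in this way, from the continuous function $f(x)=\ell(F_{\lambda_x})$.

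For the last claim, choose for each knot $t$ a number $\zeta_t\in\mathbb C$ such that, for $\sigma=\pm1$, the quantity $A\,\mathrm{Re}\,\zeta_t-\sigma B\,\mathrm{Im}\,\zeta_t$ is the sign of the weight of the neuron $(\sigma,t)$. An absent neuron has sign $0$. Consider the sum of peak functions
$$F(z)=\sum_t\zeta_t\,\big(1-i(z-t)/\delta\big)^{-\varepsilon}\in\mathcal A .$$
Each peak function has modulus at most $1$ and argument at most $\varepsilon\pi/2$ in absolute value. As $\delta\to0$, it tends to $0$ uniformly outside any neighborhood of its knot. Hence $\limsup_{\delta\to0}\|F\|_\rho\le1+C\varepsilon$. By (7), the functional of $f$ evaluated at $F$ tends to $\sum|v_k|$. Letting $\varepsilon\to0$ gives $R(f)\ge\sum|v_k|$, and the reverse inequality is clear. ∎

**Remark 4.** All chiral activations of a given order have the same native space. The coefficients $\alpha,\beta$ only set the diagonals of the rhombus $|A\,\mathrm{Re}\,\zeta|+|B\,\mathrm{Im}\,\zeta|\le1$. For even or odd activations, this rhombus degenerates to a strip.

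We next compare networks with fractional splines on given inputs. Let
$$\nu(X)=\max_{b\in\mathbb R}\ \#\big\{\lfloor\log_2(b-x)\rfloor:\ x\in X,\ x<b\big\}.$$
This is the largest number of dyadic scales that the inputs occupy to the left of a point. Clearly $1\le\nu(X)\le|X|$.

**Theorem 5.** *For every finite $X$ with $|X|>r$, we have $R_X\le C\,S_X$ and*
$$\sup_{y\notin\mathcal P|_X}\frac{S_X(y)}{R_X(y)}\asymp\nu(X).$$

*Proof.* The first inequality holds because $x_+^s$ is a combination of two neurons.

For the upper bound, write $x_-^s=\sum_{j\in\mathbb Z}2^{js}\psi(2^{-j}x)$ with $\psi\in C_c^\infty(-2,-\frac12)$. The Riemann–Liouville derivative $\mathrm D^\gamma\psi$ is smooth, vanishes to the left of $-2$, and is $O(x^{-\gamma-1})$ at $+\infty$. Since $\psi=x_+^s*\mathrm D^\gamma\psi/\Gamma(\gamma)$, all terms of the series have the same finite value of $S$. After translation by $b$, at most $2\nu(X)$ terms are nonzero on $X$. So every neuron has $S_X\le C\nu(X)$, and Proposition 2 gives $S_X\le C\nu(X)R_X$.

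For the lower bound, translate so that $\nu=\nu(X)$ is attained at $b=0$. Choose $t_1,\dots,t_\nu>0$ in distinct dyadic intervals, with $-t_j\in X$. The labels $y=x_-^s|_X$ satisfy $R_X(y)\le C$. Suppose that
$$y=\sum_kv_k(\cdot+u_k)_+^s+P\quad\text{on }X.$$
Terms with $u_k\le0$ vanish at every $-t_j$. For $u>0$, let $P_u$ be the Taylor polynomial of degree $\lfloor s\rfloor$ of $t\mapsto(u-t)^s$ at $0$. With $\delta=\mathrm{dist}(s,\mathbb Z)$, the cases $t\le u/2$ and $t>u/2$ give
$$|(u-t)_+^s-P_u(t)|\le C\,t^s\min\{t/u,\,u/t\}^\delta\qquad(t>0).$$
Divide by $t^s$ and sum over the $t_j$. We obtain a polynomial $Q\in\mathcal P$ with
$$\sum_{j=1}^\nu\big|1-t_j^{-s}Q(t_j)\big|\le C\sum_k|v_k|. \tag{8}$$

We claim that at most $C$ terms on the left are smaller than $1/2$. We may assume $Q\neq0$. Discard the at most $3r$ points $t_j$ that are within a factor $2$ of the modulus of a root of $Q$. At the remaining points, $|t_j-z|\asymp\max\{t_j,|z|\}$ for each root $z$. The moduli of the roots cut $(0,\infty)$ into at most $r$ intervals. On each of them $t_j^{-s}|Q(t_j)|\asymp a\,t_j^{m-s}$, for some $a>0$ and some integer $m$. Since $|m-s|\ge\delta$, only boundedly many of these values lie in $[\frac12,\frac32]$. This proves the claim.

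Now (8) gives $S_X(y)\ge c\nu-C$, which suffices for large $\nu$. For bounded $\nu$, use $R_X\le CS_X$. ∎

**Example 6.** For $N$ equally spaced inputs the ratio is of order $\log N$. For $X=\{2,4,\dots,2^N\}$ it is bounded, since $\nu(X)\le3$. For the mirror image $-X$ it is of order $N$.

In particular, take $\rho=x_+^s$ and the data $(-2^j,2^{js})$, $j=1,\dots,N$. One reflected neuron fits them with path-norm $1$. By the proof above and Theorem 3, every interpolating fractional spline has $R\ge cN$ for large $N$. No such spline solves the training problem.

## IV. The Limits of Total Variation Regularization

One might hope to repair the correspondence by choosing an operator other than $\mathrm D^\gamma$. We allow a much wider class than the admissible operators of [1].

**Definition 7.** Let $\Phi:C(\mathbb R)\to[0,\infty]$ be a seminorm.

1. $\Phi$ is *covariant* if it is lower semicontinuous under locally uniform convergence and, for some positive function $\omega$, satisfies $\Phi(f(w\cdot-b))=\omega(w)\Phi(f)$ for all $w>0$ and $b\in\mathbb R$.
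2. $\Phi$ is a *$\kappa$-variation*, where $1\le\kappa<\infty$, if some linear map $\mathrm L$ from $\{\Phi<\infty\}$ into the finite signed measures on some measurable space satisfies $\Phi(f)\le\|\mathrm Lf\|_{\mathcal M}\le\kappa\Phi(f)$.
3. For $N>r$, the *distortion* $\Delta_N(\Phi)\in[1,\infty]$ is the infimum of the numbers $\Delta$ for which some positive multiple of $\Phi$ satisfies
$$R_X\le\Phi_X\le\Delta R_X\qquad\text{whenever }|X|\le N. \tag{9}$$

By (4), each $R^G$ is covariant with $\omega(w)=w^s$. The seminorms $R^{\{g\}}$ and their sums are $1$-variations. So are seminorms given by the $L^p$ norm of a linear operator with $1\le p\le2$, since $L^p$ embeds isometrically in an $L^1$ space. This includes the seminorms of kernel methods.

We extend $\Phi$ to complex functions by $\Phi(f)=\sup_{|\zeta|=1}\Phi(\mathrm{Re}\,\zeta f)$, and extend $\mathrm L$ complex-linearly. Then $\Phi(\bar f)=\Phi(f)$ and $\Phi(f)\le\|\mathrm Lf\|_{\mathcal M}\le2\kappa\Phi(f)$. If $\Phi$ is covariant, $f$ has polynomial growth and $k$ is a Schwartz function, approximation by Riemann sums gives
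$$\Phi(f*k)\le\|k\|_1\,\Phi(f). \tag{10}$$

Fix a smooth probability density $\chi$ supported in $[-1,1]$. For $M\ge2$ and $t\in\mathbb R$, define
$$\hat\phi_{M,t}(\xi)=\chi\big(M(e^{-t}\xi-1)\big).$$
Thus $\phi_{M,t}$ is a wave packet of frequency $e^t$ with about $M$ oscillations.

**Lemma 8.** *Let $\Phi$ be a covariant $\kappa$-variation and let $\hat h\in C_c^\infty(0,\infty)$. For all $M\ge2$ and $n\ge1$,*
$$\int_{-n}^n\Phi(h*\phi_{M,t})\,dt\le C\kappa\big(1+\sqrt{n/M}\big)\,\Phi(h).$$

*Proof.* We first prove that every $u\in L^1(\mathbb R)$ with $\hat u=0$ on $(-\infty,0]$ satisfies
$$\int_{-n}^n\|u*\phi_{M,t}\|_1\,dt\le C\big(1+\sqrt{n/M}\big)\|u\|_1. \tag{11}$$
By the atomic decomposition of $H^1$ [17], $u=\sum c_ja_j$ with $\sum|c_j|\le C\|u\|_1$. Here each $a_j$ has mean zero, is supported in an interval $I_j$, and is bounded by $1/|I_j|$. Dilating an atom shifts $t$. It therefore suffices to treat one atom $a$ on $[-1,1]$, with $t$ in an arbitrary interval of length $2n$.

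Let $v=a*\phi_{M,t}$. Its spectrum lies in $B_t=e^t[1-\frac1M,1+\frac1M]$. With $d=1+Me^{-t}$, Cauchy–Schwarz and Plancherel give
$$\|v\|_1\le C\big(d^{1/2}\|\hat v\|_2+d^{-1/2}\|\hat v'\|_2\big)\le Cd^{1/2}\big\|\,|\hat a|+|\hat a'|/d\,\big\|_{L^2(B_t)}.$$
For $t\le0$ we have $|\hat a|+|\hat a'|/d\le Ce^t$ on $B_t$, and $d|B_t|\le3$. Hence $\|v\|_1\le Ce^t$.

For $t\ge0$ we have $\|v\|_1\le C(1/M+e^{-t})^{1/2}H(t)^{1/2}$, where $H(t)=M\int_{B_t}(|\hat a|+|\hat a'|)^2$. Each $\xi$ lies in $B_t$ for a set of $t$ of length at most $C/M$, so $\int H\le C$. Cauchy–Schwarz in $t$ now proves (11).

Next we transfer (11) to $\Phi$. We may assume $\Phi(h)<\infty$. By (10), the map $k\mapsto\mathrm L(h*k)$ extends to a bounded operator $T$ on $L^1(\mathbb R)$. Its range is separable, so it lies in $L^1(\mu)$ for some finite measure $\mu$. Choose a Schwartz function $k_0$ with $h*k_0=h$, and put
$$U(b)=T\big(k_0(\cdot+b)\big)=\mathrm L\big(h(\cdot+b)\big).$$
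Then $U:\mathbb R\to L^1(\mu)$ is continuous and $\|U(b)\|\le2\kappa\Phi(h)$. Since $T$ commutes with Bochner integrals, every Schwartz function $k$ satisfies
$$(U*k)(b)=\mathrm L\big((h*k)(\cdot+b)\big). \tag{12}$$

Let $\eta$ be a Schwartz probability density with spectrum in $[-1,1]$, and let $\eta_\varepsilon(b)=\varepsilon\eta(\varepsilon b)$. The Fourier transform of $\eta_\varepsilon U$ at $\xi$ is $(U*k)(0)$ with $k(x)=\eta_\varepsilon(-x)e^{i\xi x}$. For small $\varepsilon$ and all $\xi\le0$ we have $h*k=0$, so this transform vanishes there. Hence $\mu$-almost every scalar section of $\eta_\varepsilon U$ satisfies the hypothesis of (11). By Fubini,
$$\int_{-n}^n\|(\eta_\varepsilon U)*\phi_{M,t}\|_{L^1(db\times\mu)}\,dt\le C\kappa\big(1+\sqrt{n/M}\big)\Phi(h).$$
For $\phi=\phi_{M,t}$ we have
$$\|(\eta_\varepsilon U)*\phi-\eta_\varepsilon\,(U*\phi)\|_{L^1(db\times\mu)}\le2\kappa\Phi(h)\int|\phi(x)|\,\|\eta(\cdot-\varepsilon x)-\eta\|_1\,dx,$$
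which tends to $0$ with $\varepsilon$. By (12), the norm of $\eta_\varepsilon\,(U*\phi)$ is at least $\Phi(h*\phi)$. Fatou's lemma completes the proof. ∎

We apply the lemma to a band-limited version of $\Lambda$. For $u\in C_c^\infty(\mathbb R)$, define $k_u$ by $\hat k_u(\xi)=u(\log|\xi|)$. As in Pólya's criterion,
$$\hat k_u(\xi)=\int_0^\infty\zeta\,\hat k_u''(\zeta)\,(1-|\xi|/\zeta)_+\,d\zeta .$$
Fejér kernels have $L^1$ norm $1$, so
$$\|k_u\|_1\le\|u'\|_1+\|u''\|_1. \tag{13}$$
Fix a real $a\in C_c^\infty(-2,2)$ equal to $1$ on $[-\frac32,\frac32]$. For $n\ge2$ set
$$a_n=a(\cdot/n),\qquad h_n=\Lambda*k_{a_n},\qquad p_M=\Lambda*\phi_{M,0}.$$
Then $\|k_{a_n}\|_1\le C$, and $\hat h_n\in C_c^\infty(0,\infty)$ by (6). For $|t|\le n$,
$$h_n*\phi_{M,t}=\Lambda*\phi_{M,t}=e^{-st}p_M(e^t\cdot).$$
When $\omega(w)=w^s$, Lemma 8 therefore gives
$$n\,\Phi(p_M)\le C\kappa\big(1+\sqrt{n/M}\big)\,\Phi(h_n). \tag{14}$$

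**Theorem 9.** *A covariant $\kappa$-variation that is finite at both $\rho$ and $\rho(-\cdot)$ is identically zero.*

*Proof.* By (5), $\Phi(\Lambda)<\infty$. We claim that $\Phi(p_2)=0$. If $\Phi(\Lambda)=0$, this follows from (10). Otherwise the homogeneity of $\Lambda$ forces $\omega(w)=w^s$. Then (10) and (14) give $n\Phi(p_2)\le C\kappa\sqrt n\,\Phi(\Lambda)$ for all $n\ge2$, and the claim follows.

The translates of $\mathrm{Re}\,p_2$ and $\mathrm{Im}\,p_2$ span a dense subspace of $C(\mathbb R)$. Indeed, a compactly supported measure annihilating them has an entire Fourier transform that vanishes on an interval. Lower semicontinuity now gives $\Phi\equiv0$. ∎

**Corollary 10.** *For a power activation $\rho$, the seminorm $R$ is equivalent on its native space to $\|\mathrm Lf\|_{\mathcal M}$, for some linear map $\mathrm L$ into some space of measures, if and only if $\rho$ is not chiral.*

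*Proof.* One direction is Proposition 2. For the other, apply Theorem 9 to $\Phi=R$, which is covariant and nonzero. No invariance of $\mathrm L$ is needed. ∎

**Remark 11.** The obstruction persists in every dimension. Define $R^{(d)}$ on $\mathbb R^d$ as in (4), using the neurons $\rho(w^{\mathsf T}x-b)$ with $\|w\|_2=1$. A feasible measure stays feasible when projected onto the first axis, and a feasible univariate measure stays feasible when placed on that axis. Hence $x\mapsto f(x_1)$ has seminorm exactly $R(f)$. For chiral $\rho$, it follows that $R^{(d)}$ is not equivalent to a total variation, in the Radon domain or in any other.

Theorem 9 says nothing about a fixed sample size, because on finite data a neuron may be replaced by any interpolant. Our main result gives the sharp quantitative statement.

**Theorem 12.** *For every $N>r$, every covariant $\kappa$-variation satisfies $\Delta_N(\Phi)\ge cN/\kappa$. Moreover $\Delta_N(S)\le CN$. Thus*
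$$\inf\{\Delta_N(\Phi):\Phi\text{ is a covariant }1\text{-variation}\}\asymp N .$$

*Proof.* The bound for $S$ follows from Theorem 5. Suppose that $\Phi$ satisfies (9). Dilating a fixed data set $k$ times by $w$ shows that $(\omega(w)/w^s)^k$ stays between $1/\Delta$ and $\Delta$. So $\omega(w)=w^s$. Put
$$n=\lfloor(N-2r-2)/16\rfloor,\qquad J=4n,\qquad X=\{\pm e^j:\ j\in\mathbb Z,\ -J\le j\le J+r\}.$$
Then $|X|\le N$. Since $\kappa,\Delta\ge1$, we may assume that $n\ge6r$ and that $\Delta\le\varepsilon n$, where $\varepsilon>0$ is a small constant depending only on $\rho$. We will show that $\Phi(h_n)\le C\Delta$ and $\Phi(p_n)\ge c$. Then (14) with $M=n$ gives $n\le C\kappa\Delta$, which proves the theorem.

*Step 1: An interpolant of $\Lambda$.* By (5) and (9), there is a complex function $f$ with $f=\Lambda$ on $X$ and $\Phi(f)\le C\Delta$. Let $q=f-\Lambda$. The left inequality in (9) gives
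$$|\langle\lambda,q\rangle|\le C\Delta\,\|F_\lambda\|_\infty\quad\text{for every }\lambda\in\mathcal T\text{ with at most }N\text{ atoms}. \tag{15}$$
Apply this to dilates of $\lambda_x$. Since $q$ vanishes on $X$, (3) yields
$$|q(wx)|\le C\Delta\,w^s(1+|x|)^{2r}\qquad\text{for }w=e^{\pm J},\ x\in\mathbb R. \tag{16}$$

For $t\in[1,e]$, choose $\mu_t=\delta_t-\sum_{l=0}^rc_l(t)\delta_{e^l}$ to annihilate both $\mathcal P$ and $x^s$. This is a Vandermonde system with the distinct nodes $1,e,\dots,e^{r-1},e^s$, so the $c_l(t)$ exist and are bounded. The extra condition gives $F_{\mu_t}(0)=0$. As $F_{\mu_t}$ is uniformly Lipschitz on $[-\frac12,\frac12]$, (2) gives
$$|F_{\mu_t}(b)|\le C\min\{|b|,1/|b|\}.$$

Let $\lambda$ be the sum, over $-J\le j<J$, of the images of $\mu_t$ under $x\mapsto e^jx$, with weights $\pm e^{-js}$. It has at most $N$ atoms. For every choice of signs, $F_\lambda(b)=\sum_j\pm F_{\mu_t}(e^{-j}b)$ is bounded by $C$. Choosing the signs separately for $\mathrm{Re}\,q$ and $\mathrm{Im}\,q$ in (15), we get $\sum_je^{-js}|q(e^jt)|\le C\Delta$. Integrate over $t$, and argue in the same way on the negative axis. This gives
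$$\int_{e^{-J}\le|x|\le e^J}|q(x)|\,|x|^{-\gamma}\,dx\le C\Delta. \tag{17}$$

*Step 2: Averaging over dilations.* We now spread this error evenly over the scales. For a compactly supported smooth probability density $\varphi$, let
$$E_\varphi f(x)=\int\varphi(t)\,e^{st}f(e^{-t}x)\,dt.$$
This operator fixes $\Lambda$. By covariance, it does not increase $\Phi$. With $\chi_n=n^{-1}\chi(\cdot/n)$, put
$$f_1=E_{\chi_n}E_\chi f=\Lambda+q_1,\qquad\text{so that}\quad\Phi(f_1)\le C\Delta.$$

The function $\psi(y)=\int\chi(t)e^{\gamma t}\exp(-ie^ty)\,dt$ is Schwartz. On $\xi\ne0$ we have $\widehat{E_\chi q}(\xi)=\int q(x)\psi(\xi x)\,dx$. This follows from Fubini for compactly supported $q$, and then by truncation from (16). Consequently
$$\hat q_1(\pm e^\tau)=e^{-\gamma\tau}m_\pm(\tau),\qquad m_\pm(\tau)=\int\chi_n(t-\tau)\,W_\pm(t)\,dt,$$
where $W_\pm(t)=e^{\gamma t}\int q(x)\psi(\pm e^tx)\,dx$.

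We claim that $\int_{-J}^J|W_\pm|\le C\Delta$. The range $e^{-J}\le|x|\le e^J$ is covered by (17), because $\int_{\mathbb R}e^{\gamma t}|\psi(\pm e^tx)|\,dt\le C|x|^{-\gamma}$. By (16), for $|t|\le J$ the ranges $|x|<e^{-J}$ and $|x|>e^J$ contribute at most $C\Delta e^{\gamma(t-J)}$ and $C\Delta e^{-(t+J)}$ to $|W_\pm(t)|$. This proves the claim. Differentiating $\chi_n$, we conclude that
$$|m_\pm^{(k)}(\tau)|\le C\Delta\,n^{-1-k}\qquad(|\tau|\le3n,\ k=0,1,2). \tag{18}$$

*Step 3: Removing the error.* For small $\varepsilon$, (18) gives $|m_+|\le|c_s|/2$ on $[-3n,3n]$. So $\hat f_1$ is smooth and nonzero near the support of $\hat h_n$. Hence $h_n=f_1*k$ for a Schwartz function $k$, and $\Phi(h_n)<\infty$.

Fix $\tilde a\in C_c^\infty(-3,3)$ equal to $1$ on $[-2,2]$, and let $u_\pm=\tilde a(\cdot/n)\,m_\pm/c_s$. By (13) and (18), $\|k_{u_\pm}\|_1\le C\Delta/n\le C\varepsilon$. Comparing Fourier transforms on the two half-lines gives
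$$f_1*k_{a_n}=h_n+h_n*k_{u_+}+\overline{h_n}*k_{u_-}.$$
By (10), $\Phi(h_n)\le C\Delta+C\varepsilon\,\Phi(h_n)$. For small $\varepsilon$ it follows that $\Phi(h_n)\le C\Delta$.

*Step 4: The cost of a wave packet.* By (6),
$$p_n(x)=\frac{c_s}{2\pi}\int\xi^{-\gamma}\chi(n(\xi-1))\,e^{i\xi x}\,d\xi.$$
For integers $0\le j\le n/3$, we have $\cos((\xi-1)\pi j)\ge\frac12$ on the support of the integrand. Hence $(-1)^j\,\mathrm{Re}\,p_n(\pi j)/c_s\ge c/n$. Let
$$\lambda=\sum_{0\le j\le n/3-r}\ \sum_{l=0}^r(-1)^{j+l}\binom rl\,\delta_{\pi(j+l)}\in\mathcal T.$$
This measure has at most $N$ atoms. There are at least $n/6$ values of $j$, so $|\langle\lambda,\mathrm{Re}\,p_n\rangle|\ge c$. Since $r-s>1$, (2) gives
$$|F_\lambda(b)|\le C\sum_j(1+|b-\pi j|)^{s-r}\le C.$$
The left inequality in (9), applied on the support of $\lambda$, yields $\Phi(p_n)\ge c$. ∎

## V. Conclusion & Future Work

Power activations fall into two classes. For integer orders, and for even or odd activations, regularized training is a total variation problem. For all others, negative input weights turn the native space into the dual of the disc algebra. No linear operator then reproduces the network seminorm, even up to constants. Among covariant total variations, the least distortion on $N$ points is of order $N$, and the fractional derivative attains this order.

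The lower bound in Theorem 12 uses dilation covariance. We do not know the best distortion among seminorms that are only translation-invariant. It would also be useful to find the sharp dependence of the constants on the distance from $\gamma$ to the integers.

## References

[1] R. Parhi and R. D. Nowak, "The role of neural network activation functions," *IEEE Signal Process. Lett.*, vol. 27, 2020. arXiv:1910.02333.

[2] P. Savarese, I. Evron, D. Soudry, and N. Srebro, "How do infinite width bounded norm networks look in function space?" in *Proc. COLT*, 2019.

[3] M. Unser, J. Fageot, and J. P. Ward, "Splines are universal solutions of linear inverse problems with generalized TV regularization," *SIAM Rev.*, vol. 59, 2017.

[4] M. Unser and T. Blu, "Fractional splines and wavelets," *SIAM Rev.*, vol. 42, 2000.

[5] G. Ongie, R. Willett, D. Soudry, and N. Srebro, "A function space view of bounded norm infinite width ReLU nets: The multivariate case," in *Proc. ICLR*, 2020.

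[6] R. Parhi and R. D. Nowak, "Banach space representer theorems for neural networks and ridge splines," *J. Mach. Learn. Res.*, vol. 22, 2021.

[7] J. W. Siegel and J. Xu, "Characterization of the variation spaces corresponding to shallow neural networks," arXiv:2106.15002, 2021.

[8] M. Unser, "From kernel methods to neural networks: A unifying variational formulation," arXiv:2206.14625, 2022.

[9] M. Dus, "Linear inversion and Radon measure representations for infinite-width neural networks with singular activations," arXiv:2607.29258, 2026.

[10] F. Bartolucci, E. De Vito, L. Rosasco, and S. Vigogna, "Understanding neural networks with reproducing kernel Banach spaces," *Appl. Comput. Harmon. Anal.*, vol. 62, 2023.

[11] G. Ongie and R. Parhi, "Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks," arXiv:2606.14954, 2026.

[12] T. J. Heeringa, L. Spek, F. Schwenninger, and C. Brune, "Embeddings between Barron spaces with higher-order activation functions," *Appl. Comput. Harmon. Anal.*, vol. 73, 2024.

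[13] M. Vaishampayan and S. Wojtowytsch, "Solving the Poisson equation with Dirichlet data by shallow ReLU$^\alpha$-networks: A regularity and approximation perspective," arXiv:2412.07728, 2024.

[14] A. Pełczyński, *Banach Spaces of Analytic Functions and Absolutely Summing Operators*, CBMS Regional Conf. Ser. Math., vol. 30. Amer. Math. Soc., 1977.

[15] O. Blasco and A. Pełczyński, "Theorems of Hardy and Paley for vector-valued analytic functions and related classes of Banach spaces," *Trans. Amer. Math. Soc.*, vol. 323, 1991.

[16] I. M. Gelfand and G. E. Shilov, *Generalized Functions*, vol. 1. Academic Press, 1964.

[17] R. R. Coifman, "A real variable characterization of $H^p$," *Studia Math.*, vol. 51, 1974.
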